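# From Pointwise to Pathwise Safety: A Conditional Borell Inequality for Gaussian Process Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners that learn a safety cost with a Gaussian process check a continuous path at finitely many points. The adaptive discretization of Zimmer et al. (2020) stops once every single further point has probability below $\epsilon$ of revealing a new violation. We ask what this implies for all unchecked points *together*. If $\epsilon$ is at most half the probability of passing the check, then the *same* $\epsilon$ bounds the probability of an undetected violation deeper than $w+9\delta$ anywhere on the path. Here $w$ and $\delta$ are the Gaussian width and the diameter of the path in the metric of the process. This margin does not depend on $\epsilon$, on the mean, or on the checked points. The underlying inequality holds for all strongly log-concave measures: every upper quantile of a maximum of affine functions exceeds the largest individual quantile by at most $w+9\delta$. It also yields a comparison of weak and strong moments with coefficient one, and safety certificates that are sharp up to absolute constants.

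## 1 Introduction

In robot motion planning and safe design of experiments, a candidate path is accepted when a learned safety cost is likely to stay positive along it [Zimmer et al., 2018]. With a Gaussian process (GP) model, this probability is computed on a finite set of points. [Zimmer et al., 2020] build the set incrementally. They add the point most likely to be unsafe while all earlier points are safe, and call the result *$\epsilon$-safe* when that probability drops below $\epsilon$. This guarantee concerns one unchecked point at a time. The system, however, visits all of them, and no union bound is available over a continuum.

In this paper, we show that the pointwise guarantee is already a uniform one, after a fixed shift of the safety threshold. The obstacle is that the criterion refers to the GP *conditioned on passing the check*. The conditioned process is not Gaussian, and its tails can be far lighter than the GP variances suggest. We therefore need an inequality that uses the actual conditional tails, and we prove one for every convex conditioning event.

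Section 2 discusses related work. Section 3 fixes the setting and Section 4 states the problem. Section 5 contains the main results, which Section 6 turns into explicit certificates for paths of finite length. Section 7 examines their sharpness, and Section 8 concludes. The proofs are in the Appendix.

## 2 Related Work

[Zimmer et al., 2020] show that their discretized safety probabilities converge, and bound the pointwise risk for dense discretizations. They mention the safety probability of the continuous path as a separate quantity, but do not relate it to their criterion. [Cardelli et al., 2019] and [Tebbe et al., 2024] bound that probability with the Borell–TIS inequality [Borell, 1975, Adler and Taylor, 2007]. Their bounds concern the total risk under the GP, whereas ours concern the part that a given discretization misses. [Nadimpalli, 2026] approximates Gaussian suprema by shifted maxima over a net, using the Brascamp–Lieb inequality on convex regions. That result controls $L^p$ approximation errors rather than conditional tails.

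Mathematically, the closest work compares weak and strong moments. [Zhang, 2026] proves a conjecture of [Latała, 2011]: for every log-concave vector $X$, every norm with dual unit ball $B^*$, and $p\ge1$,
$$(E\|X\|^p)^{1/p}\le E\|X\|+(2+2e)\sup_{v\in B^*}(E|\langle v,X\rangle|^p)^{1/p}.$$
The same paper shows that $P(\|X\|>u)\le\sup_{v\in B^*}P(\langle v,X\rangle>u/8)$ for $u\ge16E\|X\|$, and that $2+2e$ cannot be replaced by 1. For strongly log-concave laws, we replace both $2+2e$ and $8$ by 1, at the cost of an additive Gaussian term. We also allow arbitrary affine functions, and only the *differences* of their slopes enter. This matters for a short piece of path, whose values can be very uncertain while its increments are small. Zhang's class of laws is larger, so neither result contains the other.

One of our lemmas compares exponential tilts. Its Gaussian side is a weighted Wills functional [Vitale, 1996], and [Mourtada, 2023] proved a Slepian-type comparison for the Wills functional. We combine this kind of comparison with the Föllmer drift, as used in [Lehec, 2013, Eldan, 2018]. Our use of the Prékopa–Leindler inequality on separated sets goes back to [Maurey, 1991].

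## 3 Evaluation of a GP Safety Cost on a Path

Let $(z_t)_{t\in T}$ be a GP with continuous sample paths on a compact metric space $T$. Its mean is arbitrary, and $z_t>0$ means that $t$ is safe. In [Zimmer et al., 2020], $T$ is an interval and $z_t$ is a GP posterior evaluated along a continuous, piecewise $C^1$ path $h(t)$.

For a finite set $S\subset T$, define
$$K_S=\{z_s>0\text{ for all }s\in S\},\qquad \xi(S)=P(K_S),\qquad r(S)=\sup_{t\in T}P(z_t\le0,\ K_S).$$
The continuous path is safe with probability $\xi(T)=P(\min_Tz>0)$. The adaptive algorithm starts from the set $S_2$ of end points. It obtains $S_{m+1}$ by adding a point that attains $r(S_m)$, and stops when $r(S_m)<\epsilon$.

A *convex event* is an event $\{(z_{s_1},\dots,z_{s_m})\in C\}$ with $C$ a convex Borel set. Each $K_S$ is one.

Throughout, $G$ is a standard Gaussian vector with law $\gamma$, $|\cdot|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. A probability measure $\nu$ on $\mathbb R^n$ is *strongly log-concave* if $d\nu=\psi\,d\gamma$ with $\psi$ log-concave. This class is closed under conditioning on convex sets and under exponential tilts.

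## 4 Certifying the Continuous Path

### 4.1 Problem Statement

For a nonempty piece $U\subset T$, we seek a margin $b(U)$ such that $r(S)\le\epsilon$ implies
$$P\big(\inf_Uz<-b(U),\ K_S\big)\le\epsilon .$$
The margin should not depend on $S$ or $\epsilon$, and should shrink with the piece.

**Definition 1.** Let $d(s,t)=\sqrt{\operatorname{Var}(z_s-z_t)}$. The width, diameter and margin of $U$ are
$$w(U)=E\sup_{t\in U}(z_t-Ez_t),\qquad \delta(U)=\sup_{s,t\in U}d(s,t),\qquad b(U)=w(U)+9\,\delta(U).$$

### 4.2 What Classical Concentration Gives

Without conditioning, Gaussian isoperimetry solves the problem for $\epsilon\le1/2$ with margin $w(U)$. The argument converts $P(z_t\le0)\le\epsilon$ into a lower bound on the mean in units of the standard deviation. No such conversion exists on $K_S$. For example, a checked point has zero remaining risk whatever its mean and variance are.

One can instead compare the process on a closed piece $U$ with its value at a point of smallest mean. The Borell–TIS inequality for the increments then gives
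$$P\Big(\inf_Uz<-w(U)-\delta(U)\sqrt{2\log(1/\epsilon)},\ K_S\Big)\le2\epsilon. \tag{1}$$
This margin diverges as $\epsilon\to0$. We show that both the divergence and the factor 2 can be removed.

## 5 Theoretical Results

### 5.1 Upper quantiles commute with maxima up to a fixed shift

**Theorem 1** (Conditional Borell inequality). *Let $\nu$ be strongly log-concave on $\mathbb R^n$, and let $\ell_i(x)=\langle v_i,x\rangle+a_i$ for $i=1,\dots,k$. Put $w=E\max_i\langle v_i,G\rangle$ and $\delta=\max_{i,j}|v_i-v_j|$. If $\max_i\nu(\ell_i>0)\le1/2$, then*
$$\nu\big(\max_i\ell_i>w+9\delta\big)\le\max_i\nu(\ell_i>0).$$

Write $Q_\epsilon(f)=\min\{c:\nu(f>c)\le\epsilon\}$. The theorem says that
$$0\le Q_\epsilon(\max_i\ell_i)-\max_iQ_\epsilon(\ell_i)\le w+9\delta\qquad\text{for all }0<\epsilon\le1/2 .$$

The proof has three parts. A comparison of exponential tilts first gives the inequality with an extra factor 5 when all slopes are small. To make the slopes small, we cut space into slabs on which the riskiest $\ell_i$ is nearly constant. Finally, the Prékopa–Leindler inequality shows that the contributions of the slabs decay geometrically. Their sum, including the factor 5, is smaller than the probability saved by raising the threshold of the riskiest function by $\delta$.

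### 5.2 What the termination criterion certifies

**Theorem 2** (Pathwise safety).

*(i) Let $K$ be a convex event and $U\subset T$ be nonempty. If $r=\sup_{t\in U}P(z_t\le0,K)$ is at most $P(K)/2$, then*
$$P\big(\inf_Uz<-b(U),\ K\big)\le r .$$

*(ii) Let $T$ be covered by $N\ge2$ nonempty pieces $U_1,\dots,U_N$. For every finite $S\subset T$,*
$$P\big(\inf_{U_j}z<-b(U_j)\text{ for some }j,\ K_S\big)\le N\,r(S).$$

Thus, up to its margin, a whole piece counts as one point in a union bound. The pieces need not be related to the discretization, so a single run of the algorithm gives a certificate at every resolution.

**Remark 1.** The constant 9 is not optimized. For $\epsilon>e^{-40}$, Eq. (1) has the numerically smaller margin, at twice the risk. The content of Theorem 2 is that one margin works at all risk levels and loses no probability.

### 5.3 The severity of violations

A regression model also describes how deep a violation is. The same margin controls all moments of the depth.

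**Theorem 3.** *Let $\nu,\ell_i,w,\delta$ be as in Theorem 1, with no condition on $\nu(\ell_i>0)$. For every $p\ge1$,*
$$\int\big(\max_i\ell_i-w-9\delta\big)_+^p\,d\nu\le\max_i\int(\ell_i)_+^p\,d\nu .$$
*In particular, let $X\sim\nu$, let $\|\cdot\|$ be a norm with dual unit ball $B^*$, and put $\sigma=\max_{v\in B^*}|v|$. Then*
$$(E\|X\|^p)^{1/p}\le\sup_{v\in B^*}(E|\langle v,X\rangle|^p)^{1/p}+E\|G\|+18\sigma .$$

Hence the difference between strong and weak moments is bounded uniformly in $p$.

## 6 Certificates for Paths of Finite Length

Let $T$ be an interval. Its length in the metric of the process is $L=\sup\sum_id(t_i,t_{i+1})$, taken over increasing finite sequences.

For the Gaussian kernel $k(x,x')=\lambda^2\exp(-\frac12|\Lambda(x-x')|^2)$, the prior variance of an increment is at most $\lambda^2|\Lambda(x-x')|^2$. Observations only reduce it. Therefore, for all training data and every input dimension,
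$$L\le\lambda\int_T|\Lambda h'(t)|\,dt .$$

**Theorem 4.** *Let $L<\infty$ and $r(S)\le\epsilon$.*

*(i) For every $u>0$, $\;P(\min_Tz<-u,\ K_S)\le(2+10L/u)\,\epsilon$.*

*(ii) If $P(-u\le\min_Tz\le0)\le\rho u$ for all $u>0$, then $\;0\le\xi(S)-\xi(T)\le2\epsilon+\sqrt{40\rho L\epsilon}$.*

*(iii) If $\operatorname{Var}z_t\ge\underline\sigma^2>0$ on $T$, then $\;0\le\xi(S)-\xi(T)\le2\epsilon+4(1+L/\underline\sigma)\sqrt\epsilon$.*

Part (iii) attaches an error bar to the value that the algorithm returns. It needs only the predictive covariance, and no Lipschitz constant of the mean. It also bounds the distance to the continuous safety probability after $m$ steps.

**Corollary 1.** *If $L<\infty$ and $\operatorname{Var}z_t\ge\underline\sigma^2>0$ on $T$, the adaptive algorithm satisfies $\xi(S_m)-\xi(T)\le(6+4L/\underline\sigma)^2/(m-1)$ for all $m\ge2$.*

## 7 Evaluation of Sharpness

We test the results on examples that can be analyzed exactly.

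### 7.1 The Margin and the Assumptions

**Proposition 1.**

*(a) For every GP as in Section 3, every $\epsilon\in(0,1/2]$ and every $b<w(T)$, there is a GP with the same metric $d$ such that $P(z_t\le0)=\epsilon$ for all $t$, but $P(\min_Tz<-b)>\epsilon$.*

*(b) Theorem 2(i) is false with margin $w(U)$.*

*(c) Theorem 2(i) is false without a restriction on $r/P(K)$.*

*(d) For merely log-concave $\nu$, Theorem 1 fails even if both the margin and the right-hand side are multiplied by constants depending on $\nu$.*

By (a), the width term is necessary for every geometry and at every risk level. By (b), conditioning does cost something beyond it.

### 7.2 The Certificates

**Proposition 2.** *There are absolute constants $c,C>0$ with the following property. For every even $n\ge2$, there are a GP and a finite set $S$ with $L=3n$, $\rho=(2\pi n)^{-1/2}$ and $r(S)\le Cn^{-3/2}$, such that*
$$\xi(S)-\xi(T)\ge P(\min_Tz<-1,\ K_S)\ge cn^{-1/2}.$$

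Here the bounds of Theorem 4(i), with $u=1$, and Theorem 4(ii) are both $O(n^{-1/2})$. Both are therefore attained up to absolute constants while $\epsilon\to0$ and $L/u\to\infty$.

## 8 Conclusion

An $\epsilon$-safe discretization certifies the continuous path at the same risk, up to a margin determined by the geometry of the process alone. The proof uses the check only through the convexity of the event that it is passed. It therefore also applies to regions around a path, and to GPs conditioned on finitely many linear inequalities. The best constant in front of $\delta$ lies in $(0,9]$, and its value remains open.

## Appendix A: Proof of Theorem 1

We use four standard facts.

**(F1)** *Prékopa–Leindler* (see [Brascamp and Lieb, 1976]). Let $0<\theta<1$. If nonnegative measurable functions satisfy $f((1-\theta)x+\theta y)\ge f_0(x)^{1-\theta}f_1(y)^\theta$ for all $x,y$, then $\int f\ge(\int f_0)^{1-\theta}(\int f_1)^\theta$. Consequently, convolutions of log-concave functions are log-concave. So are the distribution and survival functions of an affine function of a log-concave vector.

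**(F2)** If $\nu$ is strongly log-concave, then $\operatorname{Var}_\nu\langle v,\cdot\rangle\le|v|^2$ [Brascamp and Lieb, 1976].

**(F3)** If $\gamma(A)\ge1/2$, then $P(\operatorname{dist}(G,A)>y)\le1-\Phi(y)$ for $y\ge0$ [Borell, 1975].

**(F4)** If $f$ is convex and $f(G)$ is integrable, then $P(f(G)\le Ef(G))\ge1/2$ [Kwapień, 1994].

The log-concave factor $\psi$ is bounded by the exponential of an affine function. Hence all exponential moments below are finite.

### A.1 A comparison of exponential tilts

**Lemma 1.** *Let $\nu$ be strongly log-concave, $v_1,\dots,v_k\in\mathbb R^n$ and $c_1,\dots,c_k>0$. Then*
$$\int\max_i\frac{c_i\,e^{\langle v_i,x\rangle}}{\int e^{\langle v_i,\cdot\rangle}d\nu}\,d\nu(x)\le E\max_ic_i\,e^{\langle v_i,G\rangle-|v_i|^2/2}.$$

*Proof.* Put $f_i=c_i\psi e^{\langle v_i,\cdot\rangle}/\int e^{\langle v_i,\cdot\rangle}d\nu$, and let $B$ be a standard Brownian motion in $\mathbb R^n$. The left-hand side is $E\max_if_i(B_1)$.

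Let $P_\tau f(x)=Ef(x+\sqrt\tau G)$, and define $Y_i(s)=\log P_{1-s}f_i(B_s)$ for $0\le s<1$. Then $e^{Y_i}$ is a martingale that starts at $c_i$ and converges almost surely to $f_i(B_1)$. Completing the square gives
$$P_\tau[\psi e^{\langle v,\cdot\rangle}](x)=e^{\langle v,x\rangle+\tau|v|^2/2}P_\tau\psi(x+\tau v).$$
With $\tau=1-s$, Itô's formula yields
$$dY_i=\langle u_i,dB\rangle-\tfrac12|u_i|^2ds,\qquad u_i=v_i+\nabla\log P_\tau\psi(B_s+\tau v_i).$$
The Hessian of $\log P_\tau\psi$ is negative semidefinite by (F1). It also equals $-I/\tau$ plus a positive multiple of a covariance matrix. So the Jacobian of $v\mapsto v+\nabla\log P_\tau\psi(x+\tau v)$ lies between $0$ and $I$, and
$$|u_i-u_j|\le|v_i-v_j|\quad\text{for all }i,j. \tag{2}$$

For a fixed tuple $u=(u_i)$, define the following operator on functions of $y\in\mathbb R^k$:
$$\mathcal L_u=\tfrac12\sum_{i,j}\langle u_i,u_j\rangle\partial_{ij}-\tfrac12\sum_i|u_i|^2\partial_i .$$
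Fix $\kappa>1$, and let $M(y)=(\sum_ie^{\kappa y_i})^{1/\kappa}$ and $\pi_i=e^{\kappa y_i}/M^\kappa$. Then $\partial_iM=M\pi_i$ and $\partial_{ij}M=M(\kappa\pi_i1_{i=j}-(\kappa-1)\pi_i\pi_j)$. Therefore
$$\mathcal L_uM=\frac{\kappa-1}4\,M\sum_{i,j}\pi_i\pi_j|u_i-u_j|^2 .$$
In particular, $\mathcal L_uM\le\mathcal L_vM$ whenever (2) holds. Define
$$\Psi(s,y)=EM\Big(\big(y_i+\sqrt{1-s}\,\langle v_i,G\rangle-\tfrac{1-s}2|v_i|^2\big)_i\Big).$$
Then $\partial_s\Psi=-\mathcal L_v\Psi$ and $\Psi(s,y)\ge\max_ie^{y_i}$. Since $\Psi(s,\cdot)$ is an average of translates of $M$, Eq. (2) also gives $\mathcal L_u\Psi\le\mathcal L_v\Psi$.

By Itô's formula, $\Psi(s,Y(s))$ is a nonnegative local supermartingale on $[0,1)$, and hence a supermartingale. Fatou's lemma gives $E\max_if_i(B_1)\le\Psi(0,(\log c_i)_i)$. Finally, use $M(y)\le k^{1/\kappa}\max_ie^{y_i}$ and let $\kappa\to\infty$. ∎

### A.2 Small slopes

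**Lemma 2.** *Let $\nu$ be strongly log-concave, and let $\ell_1,\dots,\ell_k$ be affine with slopes $|v_i|\le1$. Put $w=E\max_i\langle v_i,G\rangle$. Then*
$$\nu(\max_i\ell_i>w+1)\le5\max_i\nu(\ell_i>0).$$

*Proof.* Let $\eta=\max_i\nu(\ell_i>0)$. We may assume $0<\eta<1/5$. Since $w\ge0$, we may ignore indices with $\nu(\ell_i>0)=0$.

*Step 1: a reverse Chernoff bound.* (For related estimates, see [Giannopoulos and Pafis, 2026].) The function $y\mapsto\log\nu(\ell_i>y)$ is concave, is finite near 0, is negative at 0, and tends to 0 at $-\infty$. It therefore has a supporting line at 0 with slope $-\beta_i<0$. Hence
$$e^{\beta_iy}\,\nu(\ell_i>y)\le\eta\quad\text{for all }y.$$

Let $Z_i=\int e^{\beta_i\ell_i}d\nu$. Let $V$ be distributed as $\ell_i$ under $e^{\beta_i\ell_i}\nu/Z_i$, and let $\mathcal E$ be an independent standard exponential variable. Then $V-\mathcal E/\beta_i$ has density
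$$\beta_ie^{\beta_iy}\nu(\ell_i>y)/Z_i\le\beta_i\eta/Z_i .$$
By (F2), its variance is at most $|v_i|^2+\beta_i^{-2}$. A density bounded by $c$ has variance at least $1/(12c^2)$, the uniform density being extremal. With $x_i=\beta_i|v_i|\le\beta_i$, and since $1+x^2\le e^x$ for $x\ge0$, we obtain
$$Z_i\le\eta\sqrt{12(1+x_i^2)}\le\sqrt{12}\,\eta\,e^{x_i/2}.$$

*Step 2: transfer to the Gaussian measure.* The indicator of $\{\max_i\ell_i>w+1\}$ is at most $\max_ie^{\beta_i(\ell_i-w-1)}$. Apply Lemma 1 with vectors $\beta_iv_i$ and weights $c_i=Z_ie^{-\beta_i(w+1)}$. Using $\beta_i\ge x_i$, we get
$$\nu(\max_i\ell_i>w+1)\le\sqrt{12}\,\eta\;E\max_i\exp\Big(\beta_i(\langle v_i,G\rangle-w)-\frac{x_i}2-\frac{x_i^2}2\Big).$$

*Step 3: isoperimetry.* By (F4), the set $A=\{x:\max_i\langle v_i,x\rangle\le w\}$ has $\gamma(A)\ge1/2$. With $\Delta=\operatorname{dist}(G,A)$, we have $\langle v_i,G\rangle-w\le|v_i|\Delta$. Each exponent is therefore at most
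$$x_i(\Delta-\tfrac12)-\tfrac12x_i^2\le\tfrac12(\Delta-\tfrac12)_+^2 .$$
By (F3), the expectation is at most
$$\Phi(\tfrac12)+\frac1{\sqrt{2\pi}}\int_{1/2}^\infty e^{1/8-y/2}dy=\Phi(\tfrac12)+\frac{2e^{-1/8}}{\sqrt{2\pi}}<1.4 .$$
Since $1.4\sqrt{12}<5$, the claim follows. ∎

### A.3 A bound on each slab

**Lemma 3.** *Let $\nu$ be strongly log-concave. Let $a,\ell$ be affine functions with $|\nabla a-\nabla\ell|\le1$ and $\nu(\ell>0)\le\nu(a>0)$. Put $J=\int_{\{a>-1\}}e^{-a_+}d\nu$. For every integer $j\ge0$,*
$$\nu(-j-1<a\le-j,\ \ell>6)\le e^{-4-j/2}J .$$

*Proof.* Let $A_0=\{a>0\ge\ell\}$ and $A_1=\{-j-1<a\le-j,\ \ell>6\}$. Subtracting $\nu(a>0,\ell>0)$ from both sides of the hypothesis gives
$$\nu(A_0)\ge\nu(\ell>0\ge a)\ge\nu(A_1).$$

Set $\theta=1/(j+2)$, so that $\theta(1-\theta)\ge1/(j+4)$. Take $x\in A_0$ and $y\in A_1$, and put $x'=(1-\theta)x+\theta y$. Then $-1<a(x')\le a(x)$. Since $\ell-a$ is 1-Lipschitz,
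$$|x-y|\ge(\ell-a)(y)-(\ell-a)(x)\ge(j+4)+(2+a(x)).$$
It follows that
$$\tfrac12\theta(1-\theta)|x-y|^2\ge\tfrac12(j+4)+2+a(x)\ge4+\tfrac j2+a(x')_+ .$$
The Lebesgue density $\varrho$ of $\nu$ satisfies
$$\varrho(x')\ge\varrho(x)^{1-\theta}\varrho(y)^\theta e^{\theta(1-\theta)|x-y|^2/2}.$$
Thus (F1) applies to $f=e^{-4-j/2}e^{-a_+}1_{\{a>-1\}}\varrho$, $f_0=\varrho1_{A_0}$ and $f_1=\varrho1_{A_1}$. It gives
$$e^{-4-j/2}J\ge\nu(A_0)^{1-\theta}\nu(A_1)^\theta\ge\nu(A_1).\qquad∎$$

### A.4 Summing over the slabs

If $\delta=0$, the maximum is one of the $\ell_i$ and there is nothing to prove. Otherwise, divide all $\ell_i$ by $\delta$, so that $\delta=1$.

Put $\ell_i'=\ell_i-1$. Relabel so that $i=1$ maximizes $\nu(\ell_i'>0)$, and write $a=\ell_1'$. If $\nu(a>0)=0$, then all $\ell_i\le1$ almost surely and we are done. Otherwise $0<\nu(a>0)\le1/2$, so $a$ is not constant. Let $f_a$ be its density and $F_a$ its distribution function, and put
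$$D=\nu(-1<a\le0).$$

By hypothesis, $F_a(-1)=\nu(\ell_1\le0)\ge1/2$. By (F1), $f_a/F_a$ is nonincreasing. So, for almost all $y'\in(-1,0)$ and $y>0$,
$$f_a(y)\le\frac{f_a(y)}{F_a(y)}\le\frac{f_a(y')}{F_a(y')}\le2f_a(y').$$
Integrating over $y'$ gives $f_a(y)\le2D$. The integral in Lemma 3 therefore satisfies
$$J=D+\int_0^\infty e^{-y}f_a(y)\,dy\le3D.$$

Fix $j\ge0$ such that the slab $H_j=\{-j-1<a\le-j\}$ has positive measure. The affine functions $m_i=\ell_i'-a-j-7$ have slopes $v_i-v_1$. These slopes have norm at most 1, and their width is still $w$. On $H_j$,
$$m_i+6<\ell_i'\le m_i+7 .$$
Apply Lemma 2 to the $m_i$ under $\nu(\cdot\mid H_j)$, and then Lemma 3 to each pair $(a,\ell_i')$:
$$\begin{aligned}
\nu(H_j,\ \max_i\ell_i'>w+8)&\le\nu(H_j,\ \max_im_i>w+1)\\
&\le5\max_i\nu(H_j,\ m_i>0)\\
&\le5\max_i\nu(H_j,\ \ell_i'>6)\le15De^{-4-j/2}.
\end{aligned}$$
The slabs cover $\{a\le0\}$, and $15e^{-4}/(1-e^{-1/2})<0.7$. Hence
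$$\nu(\max_i\ell_i>w+9)\le\nu(a>0)+D=\nu(\ell_1>0).\qquad∎$$

## Appendix B: Proofs of the Consequences

**Proof of Theorem 2.** (i) Assume $P(K)>0$, and let $F\subset U$ be finite. Write $(z_t)_{t\in F}$ and the variables defining $K$ as affine functions of one standard Gaussian vector. The law of that vector given $K$ is strongly log-concave. The functions $\ell_t=-z_t$ have width $w(F)\le w(U)$, by symmetry, and diameter at most $\delta(U)$. Theorem 1 gives
$$P(\min_Fz<-b(U),\ K)\le r.$$
Now let $F$ increase to a countable dense subset of $U$.

(ii) If $r(S)\le\xi(S)/2$, sum (i) over the pieces. Otherwise, the probability is at most $\xi(S)<2r(S)\le Nr(S)$. ∎

**Proof of Theorem 3.** Let $X\sim\nu$. Let $Y$ be independent of $X$, with density proportional to $y^{p-1}e^{-y^2/2}$ on $(0,\infty)$. The pair $(X,Y)$ is strongly log-concave, and the functions $\ell_i(x)-Ry$ have the same $w$ and $\delta$ as the $\ell_i$. For large $R$, Theorem 1 applies and gives
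$$P\big(\max_i\ell_i(X)-w-9\delta>RY\big)\le\max_iP\big(\ell_i(X)>RY\big).$$
There is a constant $c_p>0$ with $P(Y<y)\le c_py^p$ for $y>0$ and $P(Y<y)\sim c_py^p$ as $y\downarrow0$. By dominated convergence, $R^pP(V>RY)\to c_pEV_+^p$ for every $V\in L^p$ independent of $Y$. This proves the first claim.

For the second claim, take increasing finite subsets of $B^*$ with dense union. Their widths are at most $E\|G\|$ and their diameters at most $2\sigma$. Conclude by monotone convergence and Minkowski's inequality. ∎

**Proof of Theorem 4.** Let $X_t=z_t-Ez_t$. For increasing points $t_0,t_1,\dots$ we have
$$\max_iX_{t_i}\le X_{t_0}+\sum_i(X_{t_{i+1}}-X_{t_i})_+ . \tag{3}$$
So a subinterval of $d$-length $l$ has width at most $l/\sqrt{2\pi}$ and margin at most $10l$.

(i) Arc length is continuous, so $T$ splits into $N=\max(2,\lceil10L/u\rceil)$ intervals of $d$-length $L/N$. Each has margin at most $u$. Apply Theorem 2(ii).

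(ii) By (i),
$$\xi(S)-\xi(T)=P(\min_Tz\le0,\ K_S)\le(2+10L/u)\epsilon+\rho u.$$
Take the infimum over $u$.

(iii) Dividing each $z_t$ by its standard deviation changes neither $\xi$ nor $r$. In a Hilbert space, $v\mapsto v/|v|$ is $1/\underline\sigma$-Lipschitz on $\{|v|\ge\underline\sigma\}$. So the normalized process has length $\bar L\le L/\underline\sigma$.

We next bound the density of its minimum. The estimate is of the type in [Nazarov, 2003], in the form given in [arXiv:2612.24214]. Let $f$ be a finite maximum of affine functions with unit slopes $v_i$, and let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing. We have $|\nabla f|=1$ almost everywhere, and the distributional Laplacian of $f$ is nonnegative. Gaussian integration by parts therefore gives
$$E\chi'(f(G))\le E\big[\chi(f(G))\langle G,\nabla f(G)\rangle\big]\le E\big(\max_i\langle v_i,G\rangle\big)_+ .$$
The last quantity thus bounds the density of $f(G)$. For finite subsets of the negated normalized process, Eq. (3) shows that it is at most $(1+\bar L)/\sqrt{2\pi}$. The density bound passes to the limit along a dense sequence of points. Apply (ii) with this value of $\rho$, and use $40/\sqrt{2\pi}<16$. ∎

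**Proof of Corollary 1.** Let $\Gamma_m=\xi(S_m)-\xi(T)$, $r_m=r(S_m)$ and $A=(6+4L/\underline\sigma)^2$. Then $\Gamma_{m+1}=\Gamma_m-r_m$, and Theorem 4(iii) gives $\Gamma_m^2\le Ar_m$. As long as $\Gamma_{m+1}>0$,
$$\frac1{\Gamma_{m+1}}\ge\frac1{\Gamma_m}+\frac{r_m}{\Gamma_m^2}\ge\frac1{\Gamma_m}+\frac1A .$$
Since $\Gamma_2\le1\le A$, the claim follows. ∎

## Appendix C: Proofs of Sharpness

Below, $g$ and $g_0$ are independent standard normal variables.

**Proof of Proposition 1.** (a) Let $X$ be the centered version of the given GP, taken independent of $g_0$. Put $q=\Phi^{-1}(1-\epsilon)$ and
$$z_t=q\sqrt{R^2+\operatorname{Var}X_t}-Rg_0-X_t .$$
This process has the same metric, and $P(z_t\le0)=\epsilon$ for all $t$. Its mean is $qR+O(1/R)$ uniformly in $t$. Conditioning on $X$ and using dominated convergence, we find
$$P(\min_Tz<-b)=\epsilon+\Phi'(q)\frac{w(T)-b}R+o(1/R).$$
This exceeds $\epsilon$ for large $R$.

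(b) Let $H$ be the distribution function of $|g_0|$ and $q$ its median, so that $H''(q)<0$. On $T=\{-1,1\}$, take $z_t=R(g_0-q)+tg$ and the convex event
$$K=\{g_0>0\}=\{z_1+z_{-1}>-2Rq\}.$$
Here $w=E|g|$ and $\operatorname{Var}|g|=1-2/\pi$. Taylor expansion and dominated convergence give
$$P(z_t\le0\mid K)=EH\Big(q+\frac gR\Big)=\frac12+\frac{H''(q)}{2R^2}+o(R^{-2}),$$
$$P(\min_Tz<-w\mid K)=EH\Big(q+\frac{|g|-w}R\Big)=\frac12+\Big(1-\frac2\pi\Big)\frac{H''(q)}{2R^2}+o(R^{-2}).$$
For large $R$, the first probability is below $1/2$ and below the second.

(c) Take $z_{\pm1}=\pm g-u$ without conditioning. The margin does not depend on $u$. Once $u>b(T)$, we have $P(\min_Tz<-b(T))=1>\Phi(u)=r$.

(d) We use the law from the closing remark of [Zhang, 2026]. Let $X$ have density $e^{-|x|}/(8\pi)$ on $\mathbb R^3$. For unit vectors $v$ and $u\ge0$,
$$P(|X|>u)=(1+u+u^2/2)e^{-u},\qquad P(\langle v,X\rangle>u)=(2+u)e^{-u}/4 .$$
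For every fixed $b$, the ratio $P(|X|>u+b)/P(\langle v,X\rangle>u)$ tends to infinity with $u$. Now take $\ell_v=\langle v,\cdot\rangle-u$, with $v$ in a sufficiently fine finite subset of the sphere. These families have $w\le\sqrt3$ and $\delta\le2$. ∎

**Proof of Proposition 2.** Let $B$ be a standard Brownian motion. On $T=[n,4n]$, let $z$ interpolate $B$ linearly between the integers. Then $L=3n$. Since $\min_Tz-B_n$ is independent of $B_n$, we may take $\rho=(2\pi n)^{-1/2}$. Let $S$ consist of all integers in $T$ except the $n/2$ odd integers in $(2n,3n)$. Below, $c$ and $C$ denote absolute constants that may change from line to line.

*Upper bound on $r(S)$.* On $K_S$, the inequality $z_t\le0$ forces $B_k\le0$ at the omitted integer $k$ with $|t-k|<1$. Fix such a $k$, and put $y_\pm=|B_{k\pm1}-B_k|$.

On $K_S\cap\{B_k\le0\}$, we have $0<B_{k\pm1}\le y_\pm$. So the two walks
$$\big(B_{k\pm(1+2j)}-B_{k\pm1}\big)_{1\le j\le n/2}$$
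stay above $-y_+$ and $-y_-$, respectively. These walks are independent of each other and of $y_\pm$.

A standard Gaussian random walk stays above $-y\le0$ for $m$ steps with probability at most $C(1+y)/\sqrt m$ [Kozlov, 1976]. Moreover, given all increments of $B$ after time $n$, the event $0<B_{k-1}\le y_-$ has probability at most $y_-/\sqrt{2\pi n}$. Hence
$$r(S)\le Cn^{-3/2}E\big[y_-(1+y_-)(1+y_+)\big]\le Cn^{-3/2}.$$

*Lower bound on the undetected risk.* For each omitted $k$, let $A_k$ be the event that $B>0$ on $[n,k-1]\cup[k+1,4n]$ and
$$B_n\in[\sqrt n,2\sqrt n],\qquad B_{k\pm1}\in[1,2],\qquad B_k<-1 .$$
Brownian motion killed at 0 has transition density
$$(2\pi\tau)^{-1/2}e^{-(x-y)^2/(2\tau)}\big(1-e^{-2xy/\tau}\big).$$
This is at least $c/n$ for $x\in[\sqrt n,2\sqrt n]$, $y\in[1,2]$ and $\tau=k-1-n\in[n,2n]$. The condition on $B_n$ and the two steps around $k$ each have probability at least $c$. From a height of at least 1, the motion stays positive for the remaining time with probability at least $P(|B_{2n}|<1)\ge c/\sqrt n$.

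By the Markov property, $P(A_k)\ge cn^{-3/2}$. The $n/2$ events $A_k$ are disjoint and contained in $K_S\cap\{\min_Tz<-1\}$. Summing their probabilities proves the claim. ∎
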